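# Relevant changes measured by sojourn times – minimax rates for non-stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_c$ be the fraction of time in which a time series differs from its first observation by more than $c$. Dette and Wu (2019) proposed $e_c=\mathbb E S_c$ and $p_{c,\Delta}=\mathbb P(S_c>\Delta)$ as measures of a relevant change and left their estimation under non-stationary errors open. We treat locally stationary series with Lipschitz mean and filter, geometrically decaying dependence and bounded marginal densities. The minimax rate for $e_c$ is $n^{-1/3}$.

The rate for $p_{c,\Delta}$ depends on the thresholds. Suppose that the marginals are location mixtures of a smooth positive density with finite Fisher information and fourth moment. Then the rate is $n^{-1/(2k)}$ when $\Delta$ lies strictly between the $k$th and the $(k+1)$th of a sequence of critical values. For Gaussian errors of variance at least $\sigma^2$ infinitely many exponents occur. If $1/(1-\Delta)$ is not an integer, the exponent is asymptotic to $\sigma^2/(c\lfloor 1/(1-\Delta)\rfloor)^2$ as $c/\sigma\to\infty$. For Laplace errors of scale at least $\sigma$ the minimax risk jumps from order $n^{-1/4}$ to order one at $\Delta=1/(1+\sinh(c/\sigma))$. Over a Denjoy–Carleman class of marginal densities, uniformly consistent estimation is possible if and only if the class is quasi-analytic. One estimator attains all upper bounds. The lower bounds require the constant that bounds the model class to be sufficiently large.

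## 1 Introduction

A trend that is not exactly constant need not be of practical concern. Much recent work in change point analysis therefore asks whether a change is large enough to matter [see Dette and Wied (2016)]. For the model
$$X_i=\mu(i/n)+\epsilon_{i,n},\qquad i=1,\dots,n, \tag{1.1}$$
with locally stationary errors, Dette and Wu (2019) measure a change by the mass excess $T_c=\lambda\{t\in[0,1]:|\mu(t)-\mu(0)|>c\}$, where $\lambda$ is the Lebesgue measure. They develop an estimator of $T_c$ and a bootstrap test of the hypothesis $T_c\le\Delta$.

The mass excess refers only to the mean. Its counterpart for the observed values is the *sojourn time*
$$S_c=\frac1n\sum_{i=1}^n\mathbf 1\{|X_i-X_1|>c\}. \tag{1.2}$$
Dette and Wu define it as an integral over $[0,1]$, and (1.2) is that integral for the step function interpolating the data. They introduce the measures
$$e_c=\mathbb E S_c,\qquad p_{c,\Delta}=\mathbb P(S_c>\Delta),\qquad c>0,\ \ 0<\Delta<1. \tag{1.3}$$
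In their Section 7.2 they sketch estimators under a stationarity assumption and pose the non-stationary case as an open problem.

We determine how far their theory can be extended to these measures. The quantity $e_c$ behaves like a standard nonparametric parameter, with minimax rate $n^{-1/3}$. For $p_{c,\Delta}$ the *exponent* of the minimax rate depends on $c$, on $\Delta$ and on the shape of the error distribution. The table shows three examples, with errors of scale at least one, a sufficiently large model class and $r=\lfloor 1/(1-\Delta)\rfloor$.

| Errors | Order of the minimax risk for $p_{c,\Delta}$ |
|---|---|
| normal | $n^{-1/(2k)}$, where $2k\sim (rc)^2$ as $c\to\infty$ |
| logistic | $n^{-1/(2k)}$, where $k\asymp e^{rc/2}$ as $c\to\infty$ |
| Laplace | $n^{-1/4}$ if $e^{-c}<\Delta<\frac1{1+\sinh c}$, and $1$ if $\Delta>\frac1{1+\sinh c}$ |

In the first two rows $k$ is an even integer. These rates hold apart from countably many $\Delta$ and a trivial range in which $p_{c,\Delta}\to1$. The asymptotics of $k$ require that $1/(1-\Delta)$ is not an integer.

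The lower bounds in the table hold already for independent errors of known distribution and infinitely differentiable means with derivative bounded away from zero. For $T_c$ this is the regular case. The difficulty comes from the fraction of observations within distance $c$ of a point $x$. As a function of $x$, its expectation can touch the level $1-\Delta$ to high order. We identify the largest possible order and show that it determines the rate.

Later work on gradual relevant changes, such as Bücher, Dette and Heinrichs (2021), Bastian and Dette (2025) and Heinrichs (2026), concerns functionals of the mean. We know of no earlier risk bounds for (1.3). The effect of flatness on level set estimation is classical [Polonik (1995), Tsybakov (1997)], and Chen and Gao (2026) obtain minimax rates for integrals over regular level sets. In these papers the degree of flatness is an assumption, whereas here it is derived from the error law and the thresholds.

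Our arguments also have relatives in other areas. Leeb and Pötscher (2006) use contiguous alternatives to show that certain finite sample distributions cannot be estimated uniformly, and our impossibility results are of this type. Rates governed by an algebraically defined integer occur for finite mixtures in Ho and Nguyen (2016). The maximal number of modes of a Gaussian mixture with centres in $[-A,A]$ is of order $A^2$ [Dytso et al. (2020), Kashyap and Krishnapur (2022)]. Theorem 4.2 gives a quadratic law, with its constant, for an order of contact, and places no restriction on the centres.

Section 2 defines the estimators and the model class. Section 3 treats $e_c$, and Section 4 contains the main results on $p_{c,\Delta}$. Section 5 describes what remains open. All proofs are given in Section 6.

## 2 Estimation and basic assumptions

### 2.1 Moving the reference observation

The sojourn time is observed only once, and its randomness comes mainly from $X_1$. We obtain approximate replicates by letting each of the first $m$ observations take the place of $X_1$. Put
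$$S_c^{(j)}=\frac1n\sum_{i=1}^n\mathbf 1\{|X_i-X_j|>c\},$$
and define
$$\hat e_c=\frac1m\sum_{j=1}^mS_c^{(j)},\qquad \hat p_{c,\Delta}=\frac1m\sum_{j=1}^m\mathbf 1\{S_c^{(j)}>\Delta\}. \tag{2.1}$$
Unless stated otherwise, $m=\lceil n^{2/3}\rceil$. No estimate of the trend, the error distribution or the long-run variance is needed.

Throughout we write $w=1-\Delta$ and
$$\hat W(x)=\frac1n\sum_{i=1}^n\mathbf 1\{|X_i-x|\le c\},\qquad W(x)=\mathbb E\hat W(x).$$
Thus $S_c^{(j)}>\Delta$ if and only if $\hat W(X_j)<w$.

### 2.2 Locally stationary processes

We work in the framework of Wu (2005) and Zhou and Wu (2009). Let $(\eta_i)_{i\in\mathbb Z}$ be i.i.d., let $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$, and obtain $\mathcal F_i^*$ by replacing $\eta_0$ with an independent copy. The errors are $\epsilon_{i,n}=G(i/n,\mathcal F_i)$, where $\mathbb EG(t,\mathcal F_0)=0$. Put $\xi_i(t)=\mu(t)+G(t,\mathcal F_i)$ and fix $\chi\in(0,1)$.

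**Assumption 2.1.** For all $s,t\in[0,1]$ and $l\ge1$:

(a) $|\mu(t)-\mu(s)|\le L|t-s|$;

(b) $\|G(t,\mathcal F_0)\|_4\le L$ and $\|G(t,\mathcal F_0)-G(s,\mathcal F_0)\|_4\le L|t-s|$;

(c) $\|G(t,\mathcal F_l)-G(t,\mathcal F_l^*)\|_4\le L\chi^l$;

(d) $\xi_0(t)$ has a density $f_t\le L$.

Let $\mathcal P(L)$ be the class of these models. Conditions (b) and (c) are the filter conditions of Dette and Wu (2019), and (d) controls the indicators in (1.2). The function $W$ is $L$-Lipschitz and satisfies $\int W=2c$.

## 3 The expected sojourn time

**Theorem 3.1.** *Let $c>0$.*

*(a) There is a constant $C$ such that, for every model in $\mathcal P(L)$,*
$$\mathbb E|\hat e_c-e_c|\le\int_0^1\mathbb E|\hat p_{c,\Delta}-p_{c,\Delta}|\,d\Delta\le Cn^{-1/3}.$$

*(b) If $L\ge3$, then*
$$\liminf_{n\to\infty}\ n^{1/3}\inf_{\tilde e}\sup_{\mathcal P(L)}\mathbb E|\tilde e-e_c|>0,$$
*where the infimum is over all estimators.*

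*(c) Fix a model in $\mathcal P(L)$ and let $m\to\infty$ with $m=o(n^{2/3})$. Then*
$$\sqrt m(\hat e_c-e_c)\Longrightarrow\mathcal N\Big(0,\sum_{l\in\mathbb Z}\operatorname{cov}(Z_0,Z_l)\Big),$$
*where $Z_j=W_\infty(\xi_j(0))$ and $W_\infty(x)=\int_0^1\mathbb P(|\xi_0(t)-x|\le c)\,dt$.*

By part (a), each model admits the rate $n^{-1/3}$ for $p_{c,\Delta}$ on average over $\Delta$. In applications $\Delta$ is fixed in advance and the model is unknown. We now turn to that situation.

## 4 The probability of a long sojourn

For a class $\mathcal Q$ of models put
$$\mathcal R_n(\mathcal Q)=\inf_{\tilde p}\sup_{\mathcal Q}\mathbb E|\tilde p-p_{c,\Delta}|.$$
For a density $f$, let $\mathcal P(f,L)$ consist of the models in $\mathcal P(L)$ with $f_t=f*\nu_t$ for some probability measures $\nu_t$. Let $\mathcal P_0(f,L)$ be the subclass with i.i.d. errors of density $f$ and a mean $\mu\in C^\infty[0,1]$ satisfying $\mu'\ge1/L$.

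The class $\mathcal P(f,L)$ permits time-varying dependence and additional independent noise. It also permits heteroscedasticity when $f$ is normal, logistic or Laplace. These laws are self-decomposable: if $Z$ has density $f$ and $s\ge1$, then $sZ$ is distributed as $Z$ plus an independent variable. Rescaling $f$ by a factor $\sigma$ amounts to replacing $c$ by $c/\sigma$.

### 4.1 Smooth error densities

**Assumption 4.1.**

(a) The density $f$ is positive, with mean zero, finite fourth moment and finite Fisher information for location.

(b) It is infinitely differentiable and all its derivatives are integrable.

Let $F$ be the distribution function of $f$. For a measure $\nu$ define
$$\psi(x)=F(x+c)-F(x-c),\qquad W_\nu(x)=\int\psi(x-y)\,\nu(dy).$$
In the class $\mathcal P(f,L)$ we have $W=W_\nu$ with $\nu=n^{-1}\sum_i\nu_{i/n}$. The *critical levels* are
$$w_k=\max\big\{W_\nu(0):\ \nu\ge0,\ \nu(\mathbb R)\le1,\ W_\nu^{(j)}(0)=0\text{ for }1\le j<k\big\}. \tag{4.1}$$
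They depend only on $f$ and $c$, and $\max\psi=w_1=w_2\ge w_3\ge\cdots$.

**Theorem 4.1.** *Let Assumption 4.1 hold and let $k\ge2$.*

*(a) If $1-\Delta>w_{k+1}$, then for every $L$*
$$\sup_{\mathcal P(f,L)}\mathbb E|\hat p_{c,\Delta}-p_{c,\Delta}|=O(n^{-1/(2k)}).$$

*(b) If $1-\Delta<w_k$, then for all sufficiently large $L$*
$$\liminf_{n\to\infty}n^{1/(2k)}\,\mathcal R_n(\mathcal P_0(f,L))>0.$$

*In particular, if $w_{k+1}<1-\Delta<w_k$ and $L$ is sufficiently large, every class between $\mathcal P_0(f,L)$ and $\mathcal P(f,L)$ has minimax risk of exact order $n^{-1/(2k)}$.*

**Remark 4.1.** The estimator attains this rate without knowledge of $f$ or $k$. Dependence and non-stationarity of the errors do not affect the rate. If $f$ is symmetric, symmetrizing $\nu$ gives $w_{2j-1}=w_{2j}$, so that only even $k$ occur. The range $1-\Delta>\max\psi$ is trivial, because Lemma 6.1 then gives $p_{c,\Delta}=1-O(1/n)$ uniformly.

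### 4.2 Normal, logistic and Laplace errors

Put $k(c,\Delta)=\max\{k:w_k\ge1-\Delta\}$.

**Theorem 4.2.** *For the standard normal and the standard logistic density and every $c>0$, the levels $w_k$ are positive and tend to zero. Hence infinitely many rates occur as $\Delta$ varies.*

*Fix $\Delta$ such that $1/(1-\Delta)$ is not an integer, put $r=\lfloor1/(1-\Delta)\rfloor$, and let $c\to\infty$. Then*
$$\sqrt{2k(c,\Delta)}=rc+O\big(\sqrt{\log c}\big)\qquad\text{in the normal case}, \tag{4.2}$$
$$k(c,\Delta)\asymp e^{rc/2}\qquad\text{in the logistic case}. \tag{4.3}$$
*In the normal case with $c$ fixed and $\Delta\to1$,*
$$\sqrt{2k(c,\Delta)}=\frac{c}{1-\Delta}+O\Big(\sqrt{\log\tfrac1{1-\Delta}}\Big). \tag{4.4}$$
*The same formulas hold for $\max\{k:w_k>1-\Delta\}$.*

The integer $r$ has a simple meaning. A mean function can spend a fraction $1-\Delta$ of the time on each of $r$ levels spaced $2c$ apart. Then $W$ is close to $1-\Delta$ on most of an interval of length $2rc$. Note also that by (4.2) and (4.3) the exponent tends to zero as the noise becomes small relative to $c$.

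The Laplace density violates Assumption 4.1(b). In this case the transition points are explicit.

**Theorem 4.3.** *Let $f(x)=e^{-|x|}/2$ and $\Delta^*=1/(1+\sinh c)$. Let $L$ be sufficiently large, depending on $c$ and $\Delta$, and let $\mathcal P_0(f,L)\subset\mathcal Q\subset\mathcal P(f,L)$.*

*(a) If $\Delta<e^{-c}$, then $p_{c,\Delta}=1-O(1/n)$ uniformly on $\mathcal Q$.*

*(b) If $e^{-c}<\Delta<\Delta^*$, then $\mathcal R_n(\mathcal Q)\asymp n^{-1/4}$, and $\hat p_{c,\Delta}$ attains this rate.*

*(c) If $\Delta>\Delta^*$, then $\liminf_n\mathcal R_n(\mathcal Q)>0$.*

For example, if $c=3$, no uniformly consistent estimator exists for any $\Delta\ge0.091$.

### 4.3 Smoothness classes of marginal densities

We finally ask how much smoothness of the marginals is needed when nothing else is known about their shape. Let $M=(M_j)_{j\ge0}$ be a positive log-convex sequence with $M_0=1$. Let $\mathcal P(M,L)$ consist of the models in $\mathcal P(L)$ with $\|f_t^{(j)}\|_\infty\le L^{j+1}M_j$ for all $t$ and $j$.

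**Theorem 4.4.** *Let $c>0$ and $0<\Delta<1$.*

*(a) If $\sum_jM_{j-1}/M_j=\infty$, then for every $L$ there is an integer $k$ such that*
$$\sup_{\mathcal P(M,L)}\mathbb E|\hat p_{c,\Delta}-p_{c,\Delta}|=O(n^{-1/(2k)}).$$

*(b) If $\sum_jM_{j-1}/M_j<\infty$, then $\liminf_n\mathcal R_n(\mathcal P(M,L))>0$ for all sufficiently large $L$. This remains true for the subclass of i.i.d. observations.*

For large $L$ the minimax risk therefore either decays polynomially or stays bounded away from zero. The first case includes the analytic class $M_j=j!$. The second includes every Gevrey class $M_j=(j!)^s$ with $s>1$.

## 5 Further discussion

Of the two measures in (1.3), only $e_c$ admits a uniform theory under conditions comparable to those used for the mass excess. By Theorem 4.4(b), bounds on finitely many derivatives of the marginal densities do not in general suffice for $p_{c,\Delta}$.

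Some boundary cases remain open. If $1-\Delta$ equals a critical level, the two parts of Theorem 4.1 do not match. Theorem 4.3 omits its two transition points. If $1/(1-\Delta)$ is an integer $r$, our argument only places $\sqrt{2k}$ between $(r-1)c$ and $rc$, up to the error in (4.2). Finally, the constants and the required size of $L$ depend on $c$ and $\Delta$. Theorem 4.2 describes the exponent and makes no claim about thresholds that vary with $n$.

## 6 Proofs of main results

Constants $C$ do not depend on $n$ or on the model within the class considered. All lower bounds use Le Cam's two-point inequality [see Tsybakov (2009), Chapter 2]. If two laws have Hellinger affinity $\alpha$ and parameter values $\theta_0,\theta_1$, then every estimator satisfies
$$\max_{i=0,1}\mathbb E_i|\tilde\theta-\theta_i|\ge\alpha^2|\theta_1-\theta_0|/4. \tag{6.1}$$
Moreover, $\alpha^2\ge e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.

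### 6.1 Removing the dependence

Let $X_i^{[l]}=\mathbb E(X_i\mid\eta_{i-l+1},\dots,\eta_i)$. Assumption 2.1(c) and Jensen's inequality give $\|X_i^{[l+1]}-X_i^{[l]}\|_4\le L\chi^l$. Hence
$$\|X_i-X_i^{[l]}\|_4\le C\chi^l. \tag{6.2}$$
Suppose that $U$ has a density bounded by $L$ and that $B\subset\mathbb R$ has at most $N$ boundary points. Splitting according to whether $|U-V|$ exceeds $\|U-V\|_4^{4/5}$ shows that
$$\mathbb P\big(\mathbf 1_B(U)\ne\mathbf 1_B(V)\big)\le(2NL+1)\|U-V\|_4^{4/5}. \tag{6.3}$$
Since $X_{i+l}^{[l]}$ is independent of $X_i$, every Borel set $B$ satisfies
$$\big|\operatorname{cov}(\mathbf 1_B(X_i),\mathbf 1_B(X_{i+l}))\big|\le\mathbb P\big(\mathbf 1_B(X_{i+l})\ne\mathbf 1_B(X_{i+l}^{[l]})\big). \tag{6.4}$$
For sets with at most $N$ boundary points we conclude that
$$\operatorname{Var}\Big(\sum_{i=1}^{s}\mathbf 1_B(X_i)\Big)\le C(N+1)s,\qquad s\le n. \tag{6.5}$$

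**Lemma 6.1.** *Put $\rho_n(u)=\min\{1,(nu^2)^{-1}\}$. For every model in $\mathcal P(L)$, every $j\le n$ and every $w\in(0,1)$,*
$$\mathbb E|\hat W(X_j)-W(X_j)|\le Cn^{-1/2}, \tag{6.6}$$
$$\mathbb E\big|\mathbf 1\{\hat W(X_j)<w\}-\mathbf 1\{W(X_j)<w\}\big|\le C\,\mathbb E\rho_n(W(X_j)-w). \tag{6.7}$$

*Proof.* Let $l=\lceil\sqrt n\rceil$, $Y_i=X_i^{[l]}$ and $\Omega=\{\max_i|X_i-Y_i|\le1/n\}$. By (6.2), $\mathbb P(\Omega^c)\le C/n$. Define
$$V_\pm(x)=\frac1n\sum_{i:\,|i-j|\ge l}\mathbf 1\{|Y_i-x|\le c\pm2/n\},\qquad D(x)=\max_\pm|V_\pm(x)-W(x)|.$$
The process $D$ is independent of $Y_j$.

Let $\hat W_\pm$ be $\hat W$ with $c$ replaced by $c\pm3/n$. On $\Omega$ both $V_+(x)$ and $V_-(x)$ lie between $\hat W_-(x)-2l/n$ and $\hat W_+(x)$. The means of $\hat W_\pm(x)$ are within $6L/n$ of $W(x)$, and their variances are at most $C/n$ by (6.5). Thus $\sup_x\mathbb ED(x)^2\le C/n$, and by independence
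$$\mathbb E\big(D(Y_j)^2\mid Y_j\big)\le C/n.$$

On $\Omega$ we also have $V_-(Y_j)\le\hat W(X_j)\le V_+(Y_j)+2l/n$. As $W$ is Lipschitz, this gives
$$|\hat W(X_j)-W(X_j)|\le D(Y_j)+Cn^{-1/2}\quad\text{on }\Omega,$$
and (6.6) follows.

If $\Omega$ occurs and the indicators in (6.7) differ, then $|W(Y_j)-w|\le D(Y_j)+Cn^{-1/2}$. By Chebyshev's inequality, applied conditionally on $Y_j$, this has probability at most $C\,\mathbb E\rho_n(W(Y_j)-w)$. Finally, $\rho_n(u)\le C\rho_n(u')$ whenever $|u-u'|\le L/n$, and $\rho_n\ge1/n$ on $[-1,1]$. We may therefore replace $Y_j$ by $X_j$ and absorb $\mathbb P(\Omega^c)$. $\Box$

Below we compare $\hat p_{c,\Delta}$ and $p_{c,\Delta}$ with
$$\bar p=\frac1m\sum_{j=1}^m\mathbf 1\{W(X_j)<w\},\qquad p^*=\mathbb P(W(X_1)<w).$$
The triangle inequality gives
$$\mathbb E|\hat p_{c,\Delta}-p_{c,\Delta}|\le\mathbb E|\hat p_{c,\Delta}-\bar p|+|p^*-p_{c,\Delta}|+|\mathbb E\bar p-p^*|+(\operatorname{Var}\bar p)^{1/2}. \tag{6.8}$$

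### 6.2 Proof of Theorem 3.1

(a) The first inequality holds because $e_c$ and $\hat e_c$ are the integrals of $p_{c,\Delta}$ and $\hat p_{c,\Delta}$ over $\Delta$. For the second, integrate (6.8) over $w$ and use
$$\int_0^1|\mathbf 1\{a<w\}-\mathbf 1\{b<w\}|\,dw=|a-b|,\qquad a,b\in[0,1].$$
By (6.6) the first two terms contribute $O(n^{-1/2})$. Since $X_j$ has the law of $\xi_0(j/n)$, the third contributes at most
$$L\max_{j\le m}\mathbb E|\xi_0(j/n)-\xi_0(1/n)|\le2L^2m/n.$$
For $B=\{W<w\}$, the right side of (6.4) integrates to at most $L\,\mathbb E|X_{i+l}-X_{i+l}^{[l]}|\le C\chi^l$. Hence $\int_0^1\operatorname{Var}\bar p\,dw\le C/m$. The total is $O(n^{-1/2}+m/n+m^{-1/2})=O(n^{-1/3})$.

(b) Let the $\eta_i$ be standard normal and put $h=n^{-1/3}$. Compare the models $X_i=\eta_i$ and $X_i=(1+(h-i/n)_+)\eta_i$, which both belong to $\mathcal P(3)$. The divergence of the second from the first is at most $\sum_i(h-i/n)_+^2\le1/3$.

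For $i\ge2$ the variable $X_i-X_1$ is centred normal. Its variance is $2$ in the first model and at least $2+2(h-1/n)$ in the second. For large $n$ the values of $e_c$ therefore differ by at least $h/C$, and (6.1) applies.

(c) By (6.3), $\|W-W_\infty\|_\infty\le Cn^{-4/5}$. Together with (6.6) this gives $\mathbb E|\hat W(X_j)-Z_j|\le C(n^{-1/2}+j/n)$. Hence
$$\sqrt m(\hat e_c-e_c)=-\frac1{\sqrt m}\sum_{j=1}^m(Z_j-\mathbb EZ_j)+o_P(1).$$
The sequence $(Z_j)$ is stationary and bounded. Its physical dependence measures are summable because $W_\infty$ is Lipschitz. Such a sequence satisfies the central limit theorem with its long-run variance [Wu (2005), Theorem 3]. $\Box$

### 6.3 Two general bounds

The next two propositions reduce the statistical problem to the behaviour of $W$ near the level $w$.

**Proposition 6.1.** *Let $k\ge2$. Suppose that a model in $\mathcal P(L)$ satisfies*
$$\#\{x:W(x)=w\}\le N,\qquad\lambda\{|W-w|\le u\}\le Nu^{1/k}\quad(0<u\le u_0). \tag{6.9}$$
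*Then $\mathbb E|\hat p_{c,\Delta}-p_{c,\Delta}|\le Cn^{-1/(2k)}$, where $C$ depends on the model only through $L$, $N$ and $u_0$.*

*Condition (6.9) holds, with $N$ and $u_0$ depending only on $c,w,k,b,\kappa$, if $b$ and $\kappa$ are positive constants such that*
$$\max_{1\le j\le k+1}\|W^{(j)}\|_\infty\le b,\qquad\inf_x\max_{0\le j\le k}|(W-w)^{(j)}(x)|\ge\kappa. \tag{6.10}$$

*Proof.* By (6.9) and Assumption 2.1(d), $\mathbb P(|W(X_j)-w|\le u)\le Cu^{1/k}$ for all $u>0$. A dyadic decomposition gives
$$\mathbb E\rho_n(W(X_j)-w)\le C\sum_{i\ge0}4^{-i}(2^in^{-1/2})^{1/k}\le Cn^{-1/(2k)}.$$
By (6.7) this bounds the first two terms in (6.8).

The set $\{W<w\}$ has at most $N$ boundary points. So the third term is $O((m/n)^{4/5})=O(n^{-4/15})$ by (6.3), and the fourth is $O(n^{-1/3})$ by (6.5). Since $k\ge2$, both are $O(n^{-1/(2k)})$.

Now assume (6.10). Put $u_0=\min(\kappa,w)/4$ and partition $\mathbb R$ into intervals of length $u_0/b$. Consider the intervals that meet $\{|W-w|\le u_0\}$. On each of them $W\ge w/2$, so their number is at most $4cb/(wu_0)$. On each of them there is also a $j\in\{1,\dots,k\}$ with $|W^{(j)}|\ge\kappa/2$ throughout.

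By Rolle's theorem such an interval contains at most $j$ roots of $W-w$. The sublevel set estimate [see Carbery, Christ and Wright (1999)] states that if $|g^{(j)}|\ge1$ on an interval $I$, then $\lambda\{x\in I:|g(x)|\le u\}\le C_ju^{1/j}$. Summing over the intervals proves (6.9). $\Box$

Call a probability density $q$ *admissible* if, for some $R\ge2c/w$, it vanishes outside $[-R,R]$ and is positive and infinitely differentiable on $[-R,R]$. We write $W_q=\psi*q$.

**Proposition 6.2.** *Let Assumption 4.1(a) hold and let $q$ be admissible. For all sufficiently large $L$ and $n$,*
$$\mathcal R_n(\mathcal P_0(f,L))\ge C^{-1}\lambda\{|W_q-w|\le n^{-1/2}\}-Cn^{-1/2}.$$

*Proof.* Let $q_0$ be the uniform density on $[-R,R]$ and put $q_\pm=q\pm n^{-1/2}(q-q_0)$. For large $n$ these densities are uniformly bounded away from zero on $[-R,R]$. Take their quantile functions $\mu_\pm$ as mean functions, and take i.i.d. errors with density $f$.

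Each derivative of $\mu_\pm$ is bounded uniformly in $n$, and $\mu_\pm'\ge1/C$. Both models therefore belong to $\mathcal P_0(f,L)$ for large $L$. Moreover, $\|\mu_+-\mu_-\|_\infty\le Cn^{-1/2}$. If $I$ is the Fisher information of $f$, then
$$\int\big(\sqrt{f(x-u)}-\sqrt{f(x)}\big)^2dx\le Iu^2/4.$$
The affinity of the two samples is thus at least $(1-C/n)^n$. By (6.1) it suffices to bound $p_--p_+$ from below, where $p_\pm$ are the two values of $p_{c,\Delta}$.

Let $Q_\pm(x)$ be the conditional probability of $\hat W(X_1)<w$ given $X_1=x$. Since $\|f'\|_1\le\sqrt I$, the density of $X_1$ is within $O(1/n)$ of $f(\cdot+R)$ in $L^1$ under both models. Hence
$$p_--p_+=\int\big(Q_-(x)-Q_+(x)\big)f(x+R)\,dx+O(1/n). \tag{6.11}$$

Given $X_1=x$, the variable $n\hat W(x)-1$ is a sum of independent Bernoulli variables with parameters $\psi(x-\mu_\pm(i/n))$, $2\le i\le n$. By a Riemann approximation, its mean and variance are, uniformly in $x$,
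$$nW_q(x)\pm\sqrt n\,g(x)+O(1)\qquad\text{and}\qquad n\tau^2(x)+O(\sqrt n).$$
Here $g=W_q-W_{q_0}$ and $\tau^2=(\psi(1-\psi))*q$.

The set $K=\{|W_q-w|\le w/4\}$ is compact. Outside $K$, Chebyshev's inequality gives $|Q_--Q_+|\le C/n$. On $K$ the functions $\tau$ and $f(\cdot+R)$ are bounded away from zero. Also $g\ge w/4$ on $K$, because $W_{q_0}\le c/R\le w/2$.

Put $z(x)=\sqrt n(w-W_q(x))$ and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem yields, uniformly on $K$,
$$Q_--Q_+=\Phi\Big(\frac{z+g}{\tau}\Big)-\Phi\Big(\frac{z-g}{\tau}\Big)+O(n^{-1/2}).$$
The main term is nonnegative on $K$ and at least $1/C$ where $|z|\le1$. Inserting this in (6.11) completes the proof. $\Box$

### 6.4 Proof of Theorem 4.1

We use the geometry of moment spaces [see Karlin and Studden (1966)]. Put $\Psi=(\psi,\psi',\dots,\psi^{(k-1)})$, $\mathbf e=(1,0,\dots,0)$ and
$$\mathcal C_k=\big\{(W_\nu(0),\dots,W_\nu^{(k-1)}(0)):\ \nu\ge0,\ \nu(\mathbb R)\le1\big\}.$$
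The function $\Psi$ is continuous and vanishes at infinity. Hence $\mathcal C_k$ is the convex hull of the compact set $\{0\}\cup\Psi(\mathbb R)$ and is itself compact. In particular the maximum in (4.1) is attained, and for $v\ge0$ we have $v\mathbf e\in\mathcal C_k$ if and only if $v\le w_k$.

(a) If $w>w_{k+1}$, then $w\mathbf e$ has positive distance from $\mathcal C_{k+1}$. Translating $\nu$ shows that $(W(x),\dots,W^{(k)}(x))\in\mathcal C_{k+1}$ for every $x$ and every model in $\mathcal P(f,L)$. Also $\|W^{(j)}\|_\infty\le\|\psi^{(j)}\|_\infty$. So (6.10) holds uniformly, and Proposition 6.1 applies.

(b) Let $0<w<w_k$. We first show that $w\mathbf e$ is an interior point of $\mathcal C_k$. Otherwise there is a vector $a=(a_0,\dots,a_{k-1})\ne0$ with $\langle a,z\rangle\le a_0w$ for all $z\in\mathcal C_k$. The choices $z=0$ and $z=w_k\mathbf e$ force $a_0=0$.

Then $\sum_{j\ge1}a_j\psi^{(j)}$ is nonpositive and has integral zero, so it vanishes identically. The Fourier transform of $\psi$ is nonzero near the origin, and hence $a=0$. This is a contradiction.

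In $\mathbb R^k$ a convex set and its closure have the same interior. Therefore $w\mathbf e$ is interior to the convex hull of finitely many points $\Psi(y_i)$. Choose $R\ge2c/w$ with $|y_i|\le R$ for all $i$. The vectors $(W_q(0),\dots,W_q^{(k-1)}(0))$, with $q$ admissible on $[-R,R]$, form a convex set whose closure contains every $\Psi(y_i)$. This set thus contains $w\mathbf e$.

For the corresponding $q$ we have $|W_q(x)-w|\le C|x|^k$. Hence $\lambda\{|W_q-w|\le n^{-1/2}\}\ge C^{-1}n^{-1/(2k)}$. As $k\ge2$, Proposition 6.2 gives the claim. $\Box$

### 6.5 Proof of Theorem 4.2

Let $\mathcal G_k=F+\operatorname{span}\{F',\dots,F^{(k-1)}\}$ and $H=\mathbf 1_{[0,\infty)}$. The following lemma turns (4.1) into a problem of approximation.

**Lemma 6.2.** *Under Assumption 4.1,*
$$w_k=\inf_{\Gamma\in\mathcal G_k}\sup_x\big(\Gamma(x+c)-\Gamma(x-c)\big). \tag{6.12}$$
*Let $r\ge1$ be any integer and put $A=rc$.*

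*(i) If $\sup_{|x|\ge A}|\Gamma(x)-H(x)|\le\varepsilon\|\Gamma\|_\infty$ for all $\Gamma\in\mathcal G_k$, then $w_k\ge(1-4\varepsilon)/r$.*

*(ii) If every $F(\cdot-y)$ with $|y|\le A$ is within uniform distance $\varepsilon$ of an element of $\mathcal G_k$, then $w_k\le1/(r+1)+2\varepsilon$.*

*Proof.* The increments in (6.12) are the functions $\langle a,\Psi\rangle$ with $a_0=1$. They vanish at infinity, so their suprema are nonnegative. For $\nu$ as in (4.1),
$$W_\nu(0)=\int\langle a,\Psi(-y)\rangle\,\nu(dy)\le\sup\langle a,\Psi\rangle.$$
Conversely, let $v>w_k$. By separation there is a vector $a$ with $\langle a,z\rangle<a_0v$ on $\mathcal C_k$. Taking $z=0$ shows that $a_0>0$, and then $\sup\langle a/a_0,\Psi\rangle\le v$. This proves (6.12).

(i) Fix $\Gamma\in\mathcal G_k$, let $\gamma$ be its supremum in (6.12), and put $t=\sup_{|x|\ge A}|\Gamma-H|$. We may assume that $r\gamma\le1$ and $\varepsilon\le1/2$. For $|x|\le A$,
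$$-t\le\Gamma(x+2A)-r\gamma\le\Gamma(x)\le\Gamma(x-2A)+r\gamma\le1+t.$$
Thus $\|\Gamma\|_\infty\le1+t$. This gives $t\le\varepsilon(1+t)$ and hence $t\le2\varepsilon$. It follows that $r\gamma\ge\Gamma(A)-\Gamma(-A)\ge1-4\varepsilon$.

(ii) Average $F(\cdot-y)$ over the $r+1$ points $y=-A,-A+2c,\dots,A$. The increments of this average telescope and are at most $1/(r+1)$. The average is within $\varepsilon$ of the affine space $\mathcal G_k$, so (6.12) gives the bound. $\Box$

**The normal density.** We show that there is an absolute constant $A_0$ such that, whenever $A=rc\ge A_0$,
$$w_k\ge\frac{1-A^{-3}}r\qquad\text{if }\sqrt{2k}\le A-1, \tag{6.13}$$
$$w_k\le\frac1{r+1}+A^{-3}\qquad\text{if }\sqrt{2k}\ge A+6\sqrt{\log A}. \tag{6.14}$$

Let $h_j$ be the orthonormal Hermite functions, so that $\mathcal G_k=\Phi+\operatorname{span}\{h_0,\dots,h_{k-2}\}$. We use the classical bound $|h_j|\le1$, Mehler's formula and the generating function of the Hermite polynomials. The last two read, for $u>0$,
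$$\sum_{j\ge0}e^{-2uj}h_j(x)^2=\frac{e^{-x^2\tanh u}}{\sqrt{\pi(1-e^{-4u})}},\qquad\Phi'(x-y)=(4\pi)^{-1/4}\sum_{j\ge0}\frac{e^{-y^2/4}(y/\sqrt2)^j}{\sqrt{j!}}\,h_j(x). \tag{6.15}$$

For (6.13) we prove a simple form of the restricted range inequality of Mhaskar and Saff (1984). By monotonicity it suffices to treat the largest $k$ with $a:=\sqrt{2k}\le A-1$. Put $\Sigma=\sum_{j\le k}h_j^2$ and $u=a^{-2/3}$. Since $u-u^3/3\le\tanh u$ and $u/2\le\tanh u$, Mehler's formula gives, for $|x|\ge a$,
$$\Sigma(x)\le Cu^{-1/2}\exp(a^2u-x^2\tanh u)\le Ca^{1/3}\exp\big(-a^{1/3}(|x|-a)\big).$$

Let $\Gamma\in\mathcal G_k$ and $g=\Gamma-\Phi$. By the Cauchy–Schwarz inequality, $g^2\le\|g\|_2^2\,\Sigma$. For large $a$ we have $\int_{|x|\ge a+1}\Sigma\le1/2$, and therefore $\|g\|_2^2\le4(a+1)\|g\|_\infty^2$. Since $\|\Gamma\|_\infty\ge1$, we also have $\|g\|_\infty\le2\|\Gamma\|_\infty$. Adding the normal tail, we obtain
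$$\sup_{|x|\ge a+1}|\Gamma-H|\le Ca^{2/3}\exp(-a^{1/3}/2)\,\|\Gamma\|_\infty.$$
As $A-2\le a\le A-1$, Lemma 6.2(i) yields (6.13).

For (6.14), note that the squared coefficients in the second sum of (6.15) are Poisson probabilities with mean $\theta=y^2/2$. These satisfy
$$e^{-\theta}\theta^j/j!\le\exp\big(-j\log(j/\theta)+j-\theta\big)\le\exp\big(-(\sqrt j-\sqrt\theta)^2\big).$$
Write $\Phi(x-y)=\Phi(x)-\int_0^y\Phi'(x-v)\,dv$ and truncate the expansion after $j=k-2$. This produces an element of $\mathcal G_k$. For large $A$ we have $\sqrt{2(k-1)}\ge A+5\sqrt{\log A}$. So for $|y|\le A$ the uniform error is at most
$$A\sum_{j\ge k-1}\exp\big(-(\sqrt{2j}-A)^2/4\big)\le CA^{2-25/4}.$$
Lemma 6.2(ii) now yields (6.14).

For (4.2) take $r=\lfloor1/w\rfloor$, so that $1/(r+1)<w<1/r$. For large $c$ the bound in (6.13) exceeds $w$ and the bound in (6.14) is smaller than $w$.

For (4.4), apply (6.13) with $r=\lfloor1/w\rfloor-1$ and (6.14) with $r=\lfloor1/w\rfloor+1$. The same strict inequalities hold for small $w$, because $A^{-3}=o(r^{-2})$. Finally, letting $r\to\infty$ with $c$ fixed shows that $w_k>0$ and $w_k\to0$.

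**The logistic density.** Here $F(x)=1/(1+e^{-x})$ and $F'=F(1-F)$. For $j\ge1$ the derivative $F^{(j)}$ is a polynomial in $F$ of exact degree $j+1$ that vanishes at $0$ and $1$. Counting dimensions gives
$$\mathcal G_k=\{Q\circ F:\ Q\text{ a polynomial},\ \deg Q\le k,\ Q(0)=0,\ Q(1)=1\}.$$
Markov's inequality for polynomials states that $\max_{[0,1]}|Q'|\le2k^2\max_{[0,1]}|Q|$. So Lemma 6.2(i) applies with $\varepsilon=2k^2e^{-A}$.

For $y\neq0$ we have $F(\cdot-y)=U\circ F$, where $U(v)=v/(v+e^y(1-v))$. The pole $v_0$ of $U$ satisfies $2v_0-1=\coth(y/2)$. If $\mathsf T_k$ is the Chebyshev polynomial, then
$$Q_0(v)=U(v)\Big(1-\frac{\mathsf T_k(2v-1)}{\mathsf T_k(\coth(y/2))}\Big)$$
is a polynomial of degree at most $k$ with $Q_0(0)=0$. For $|y|\le A$ we have on $[0,1]$
$$|Q_0-U|\le\frac1{\mathsf T_k(\coth(|y|/2))}\le2\tanh(|y|/4)^k\le2\exp(-2ke^{-A/2}).$$
Adding $(1-Q_0(1))v$ restores the value $1$ at $v=1$ and at most doubles this bound. Lemma 6.2 therefore gives
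$$\frac{1-8k^2e^{-A}}r\le w_k\le\frac1{r+1}+8\exp(-2ke^{-A/2}).$$

Take $r=\lfloor1/w\rfloor$. Then $w_k>w$ when $ke^{-A/2}$ is below a positive constant depending on $w$, and $w_k<w$ when it is above another such constant. This proves (4.3). Taking $r$ large with $c$ fixed again shows that $w_k>0$ and $w_k\to0$. $\Box$

### 6.6 Proof of Theorem 4.3

For the Laplace density,
$$\psi(x)=\begin{cases}1-e^{-c}\cosh x,&|x|\le c,\\ e^{-|x|}\sinh c,&|x|>c.\end{cases}$$
The derivative $\psi'$ is Lipschitz, and $\psi''=\psi-\mathbf 1_{[-c,c]}$ away from $\pm c$. Put $w^*=1-\Delta^*=\Delta^*\sinh c$.

(a) In this case $W\le\psi(0)=1-e^{-c}<w$, and (6.7) gives the claim.

(b) Let $a=e^c\Delta^*-1=(\cosh c-1)\Delta^*>0$. The function $\psi+a\psi''$ equals $1-\Delta^*\cosh x$ for $|x|<c$ and $w^*e^{c-|x|}$ for $|x|>c$. Both expressions are at most $w^*$. Hence every model in $\mathcal P(f,L)$ satisfies
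$$W+aW''\le w^*\quad\text{almost everywhere}.$$

Put $u_0=(w-w^*)/4>0$. On the open set $\{W>w-2u_0\}$ we obtain $W''\le-2u_0/a$ almost everywhere. This set has measure at most $4c/w$. Each of its components that meets $\{|W-w|\le u_0\}$ has length at least $u_0/L$, so the number of such components is bounded.

On each of these components $W$ is strictly concave, and $W-w$ has at most two roots. Let $0<u\le u_0$. The part of the component where $|W'|\le\sqrt u$ has measure $O(\sqrt u)$. The remainder consists of at most two intervals, in each of which $\{|W-w|\le u\}$ has measure at most $2\sqrt u$. Thus (6.9) holds with $k=2$, which proves the upper bound.

For the lower bound take $R=2c/w$. The uniform density on $[-R,R]$ has $W_q(0)\le w/2$. An even admissible density concentrated near zero has $W_q(0)>w$, because $\psi(0)>w$. A suitable mixture of the two satisfies $W_q(0)=w$ and $W_q'(0)=0$. Hence $|W_q(x)-w|\le Cx^2$, and Proposition 6.2 gives the order $n^{-1/4}$.

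(c) Now $w<w^*$. Consider the even admissible densities on $[-R,R]$ that are constant near $\pm c$ and give mass $w$ to $[-c,c]$. They form a convex set. On this set $W_q(0)=\int\psi q$ comes arbitrarily close to each of the numbers
$$w\psi(0)+(1-w)\psi(c)=w+e^{-c}\big((1-w)\sinh c-w\big)\qquad\text{and}\qquad w\psi(0)+(1-w)\psi(R).$$
The first exceeds $w$ because $w<w^*$. The second is smaller than $w$ for large $R$. Some $q$ in the set therefore has $W_q(0)=w$.

For this $q$ and small $|x|$ we have $\int_{x-c}^{x+c}q=w$, and hence $W_q''=W_q-w$. Together with $W_q(0)=w$ and $W_q'(0)=0$, this forces $W_q=w$ in a neighbourhood of zero. Proposition 6.2 completes the proof. $\Box$

### 6.7 Proof of Theorem 4.4

Let $C\{M\}$ be the class of smooth functions $g$ on $\mathbb R$ for which there is a constant $B$ with $\|g^{(j)}\|_\infty\le B^{j+1}M_j$ for all $j$. It is an algebra and is invariant under affine changes of the variable. We use the Denjoy–Carleman theorem [Rudin (1987), Chapter 19]. If $\sum M_{j-1}/M_j=\infty$, an element of $C\{M\}$ that vanishes at a point together with all its derivatives is zero. If the sum is finite, the class contains a nonzero function of compact support.

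(a) Every model in $\mathcal P(M,L)$ satisfies $\|W^{(j)}\|_\infty\le2cL^{j+1}M_j$. By Proposition 6.1 it suffices to find $k\ge2$ and $\kappa>0$ such that the second condition in (6.10) holds for all models and sample sizes.

Suppose that there are none. Then for every $k\ge2$ some translate $V_k$ of one of the functions $W$ satisfies $\max_{j\le k}|(V_k-w)^{(j)}(0)|\le1/k$. By the Arzelà–Ascoli theorem a subsequence converges locally uniformly, with all derivatives, to a function $V\in C\{M\}$.

The function $V-w$ and all its derivatives vanish at zero, so $V\equiv w$. But Fatou's lemma gives $\int V\le2c$, a contradiction.

(b) By squaring and rescaling a compactly supported element of $C\{M\}$, we obtain two compactly supported densities $g,\tilde g\in C\{M\}$ with
$$\operatorname{supp}g\subset[-c/2,c/2],\qquad\operatorname{supp}\tilde g\subset[2c,\infty),\qquad\tilde g\le w/(4c).$$
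Let the observations be i.i.d. with density $v_\pm g+(1-v_\pm)\tilde g$, where $v_\pm=w\pm n^{-1/2}$. Both models belong to $\mathcal P(M,L)$ for large $L$. Their affinity is at least $(1-C/n)^n$.

If $X_1\in\operatorname{supp}\tilde g$, each other observation lies within $c$ of $X_1$ with probability at most $w/2$. In that case $S_c>\Delta$ with probability tending to one. If $X_1\in\operatorname{supp}g$, then $n\hat W(X_1)-1$ is binomial with parameters $n-1$ and $v_\pm$. The central limit theorem shows that the two values of $p_{c,\Delta}$ converge to
$$1-w+w\,\Phi\Big(\mp\frac1{\sqrt{w(1-w)}}\Big).$$
These limits differ, and (6.1) completes the proof. $\Box$
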